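# EXACT EXPONENTS FOR HIGH-ACCURACY NONSMOOTH CONVEX OPTIMIZATION WITH THREE OR FOUR VARIABLES PER ELEMENT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider minimizing a known convex function plus a sum of $m$ unknown convex Lipschitz elements, each in $d$ variables, over a known compact convex set. In one round, every element may be evaluated once. We prove that the optimal worst-case number of rounds for randomized algorithms, at accuracy $m^{-c}$ with fixed $c\ge1$, is $m^{1/6+o(1)}$ for $d=3$ and $m^{1/4+o(1)}$ for $d=4$. For each fixed $d\ge5$, the exponent lies between $\frac12-\frac1d$ and $\frac12-\frac1{2d-4}$. The upper bounds are polylogarithmic in the accuracy and apply to the evaluation of the Moreau-Yosida regularization. They count oracle rounds and not arithmetic operations. The lower bounds use a known polytope generated by exponentially many points.

*Key words and phrases.* Nonsmooth convex optimization, partial separability, Moreau-Yosida regularization, oracle complexity, lower bounds.

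## 1. Introduction

Many methods for minimizing a nondifferentiable convex function $f:\mathbb R^n\to\mathbb R$ work with its Moreau-Yosida regularization

$$F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.\tag{1}$$

Implementable versions, such as that of Fukushima and Qi [7], need a point $\hat x$ with

$$f(\hat x)+\frac1{2\lambda}\|\hat x-x\|^2\le F(x)+\epsilon .\tag{2}$$

Ou and Zhou [16] combine such points with a scaled memoryless BFGS iteration. Several of their large test problems, taken from [10], are sums of terms in a few variables, and their iteration counts hardly change between $n=10^3$ and $n=10^4$. However, each iteration calls the cutting-plane procedure of [6] to achieve (2), and they close by asking for better ways to do this when $\epsilon$ is small. Behind this lies a basic question: how must the total number of evaluations grow with the size of such a sum, when high accuracy is required?

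We study this question for the partially separable [9] problem

$$\min_{x\in X}\ \Phi(x)=h(x)+\sum_{i=1}^m f_i(A_ix),\tag{3}$$

under the following assumption.

**A.** The nonempty compact convex set $X\subset\mathbb R^n$, the continuous convex function $h:X\to\mathbb R$ and the affine maps $A_i:\mathbb R^n\to\mathbb R^d$ are known, and each $A_iX$ lies in the unit ball. The *elements* $f_i:\mathbb R^d\to\mathbb R$ are unknown, convex and 1-Lipschitz.

In one *round*, an algorithm chooses a point for each element and receives that element's value and a subgradient there. A round thus costs as much oracle work as one evaluation of the sum. Other computation is free. Let $N_d(m,\epsilon)$ be the least number of rounds in which a randomized algorithm finds an $\epsilon$-minimizer with probability at least $2/3$, for every problem satisfying A and every valid subgradient oracle.

Cutting-plane methods that ignore the structure take $O(md\log(m/\epsilon))$ rounds [12]. Interior-point methods with universal barriers [13] take about $\sqrt{md}$ iterations, up to logarithms, each of which evaluates a barrier for every element; see [4, Section 1.2]. The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [4]. They use only $O(md\log(md/\epsilon))$ single-element queries in total, but choose them one after another. Their method was refined for distributed computation in [8]. Lower bounds for parallel optimization [11, 3] use functions of many variables and do not apply to fixed $d$. For fixed $d\ge3$, we know of no published upper bound with exponent below $1/2$, and of no published lower bound polynomial in $m$.

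Our main result determines the exponent for $d=3$ and $d=4$, and brackets it for larger $d$.

**Theorem 1.1.** *Fix $d\ge3$ and put $\alpha=\frac12-\frac1{\max\{d,\,2d-4\}}$. There is a constant $C=C(d)$ such that*

$$N_d(m,\epsilon)\le C\,m^{\alpha}\log^C(8m/\epsilon)\quad(0<\epsilon\le1),\qquad N_d(m,1/m)\ge m^{\frac12-\frac1d-o(1)}.$$

*In particular, for every fixed $c\ge1$,*

$$N_3(m,m^{-c})=m^{1/6+o(1)},\qquad N_4(m,m^{-c})=m^{1/4+o(1)}.$$

The upper bound compares two instances that have given the same answers so far. A supporting plane of one instance can lie above the other only where an element is poorly known. About $T$ queries reduce this excess by a factor $T^{2/(d-2)}$. We gain another factor $T$ because the conditional distribution of a single element's solution changes substantially only a few times. Passing from the sum to the individual elements loses a factor $\sqrt m$. For $d\le4$ these factors balance at $T=m^{1/2-1/d}$.

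Several tools are borrowed. Designing an algorithm for an arbitrary prior and then applying the minimax theorem goes back to Yao [18], and was used for bandit convex optimization in [2]. The net argument in Lemma 4.1 is that of Dudley [5] and Bronshtein and Ivanov [1]. The lower bound uses pointer chasing [14], polynomial designs [15] and coset coding [17].

Section 2 contains preliminary facts. Section 3 describes the method and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 lists what remains open. We write $\|\cdot\|$ for the Euclidean norm and $t^-=\max\{-t,0\}$. Constants in $O(\cdot)$ may depend on $d$.

## 2. Preliminaries

Put

$$L=\log(8m/\epsilon),\qquad \delta=e^{-5L},\qquad \gamma=\frac2{d-2},\qquad \sigma=\frac1{2-\min\{\gamma,1\}}.$$

Then

$$\tfrac12<\sigma\le1,\qquad 2-1/\sigma\le\gamma,\qquad \alpha=\frac1{2+2\gamma\sigma}.\tag{4}$$

By decreasing $\epsilon$, we may assume that $L$ exceeds any required constant depending on $d$.

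We make three reductions. After one round we may assume that $f_i(0)=0$. Next we add $\frac{\epsilon}{4m}\sum_i\|A_ix\|^2$ to $h$, which changes $\Phi$ by at most $\epsilon/4$. Finally, we ignore subgradients, move each query to the nearest point of a grid of mesh $\delta^2$ in $[-1,1]^d$, and round each value to a multiple of $\delta^2$.

There are only finitely many possible tables of rounded values. Choose one instance $P=(f_1,\dots,f_m)$ for each table, and let $\mathcal P$ be the resulting finite set. Any instance gives the same answers as its representative, and their objectives differ by $O(m\delta^2)\le\epsilon/8$ on $X$. It therefore suffices to solve the instances in $\mathcal P$ to accuracy $\epsilon/4$.

**Proposition 2.1.** *Let $g$ be convex and 2-Lipschitz on $\mathbb R^d$, and let $K$ be a known nonempty compact convex subset of the unit ball. From $O(L^d)$ values of $g$ in $[-1,1]^d$, each with error $O(\delta^2)$, one can find a point of $K$ at which $g\le\min_Kg+\delta/20$.*

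*Proof.* It suffices to minimize $g+2\operatorname{dist}(\cdot,K)$ over the cube and project the result onto $K$. In one variable, use $O(L)$ steps of ternary search. If values have error $\zeta$, discarding a third of the interval raises the minimum by at most $2\zeta$. Partial minimization over a cube preserves convexity and the Lipschitz constant, so the search can be nested $d$ times. The final error is $O(L^d\delta^2)$. $\square$

For each $P\in\mathcal P$, fix a minimizer $x$ of (3) and put $y_i=A_ix$. By the subdifferential sum rule, there are affine functions $\ell_i\le f_i$ with $\ell_i(y_i)=f_i(y_i)$ such that $x$ minimizes $h+\sum_i\ell_i\circ A_i$ on $X$. Fix these too, and let $s_i$ be the slope of $\ell_i$. Primes denote the same objects for $P'$. Define

$$D_i(P,P')=f_i(y_i)-\ell_i'(y_i),\qquad Z(P,P')=\sum_i\big(|D_i(P,P')|+|D_i(P',P)|\big).$$

On the unit ball we have $|\ell_i|\le3$, and so $|D_i|\le4$.

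**Proposition 2.2.** *For all $P,P'\in\mathcal P$,*

$$\frac{\epsilon}{2m}\sum_i\|y_i-y_i'\|^2\le Z(P,P')\le2\sum_i\big(D_i^-(P,P')+D_i^-(P',P)\big).\tag{5}$$

*Proof.* The choice of $\ell_i'$ and the quadratic term in $h$ give

$$\Phi_P(x)-\sum_iD_i(P,P')=h(x)+\sum_i\ell_i'(y_i)\ge\Phi_{P'}(x')+\frac{\epsilon}{4m}\sum_i\|y_i-y_i'\|^2 .$$

Interchanging $P$ and $P'$ and adding, we obtain

$$\sum_i\big(D_i(P,P')+D_i(P',P)\big)\le-\frac{\epsilon}{2m}\sum_i\|y_i-y_i'\|^2 .$$

Both inequalities follow. $\square$

We drop the index $i$ when discussing one element. A *frame* is a triple $(\bar y,\bar\ell,B)$. Here $\bar y$ lies in the unit ball, $\bar\ell$ is affine with slope $\bar s$ satisfying $\|\bar s\|\le1$, $|\bar\ell|\le3$ on the unit ball, and $B$ is a matrix with $\|B\|,\|B^{-1}\|\le\delta^{-2}$. Relative to a frame, put

$$a(P)=f(y)-\bar\ell(y),\qquad b(P)=\bar\ell(\bar y)-\ell(\bar y),\qquad c=|a|+|b|,$$

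$$w(P)=\|B(y-\bar y)\|^2+\|B^{-T}(s-\bar s)\|^2 .$$

Then

$$D(P,P')=a(P)+b(P')-\langle y-\bar y,\,s'-\bar s\rangle .\tag{6}$$

Given a distribution on $\mathcal P$, expectations and $L^\rho$ norms $\|\cdot\|_\rho$ of functions of $(P,P')$ refer to independent samples.

**Proposition 2.3.** *There is a constant $C_0=C_0(d)\ge3$ with the following property. For every distribution on $\mathcal P$ and every $\rho\in[1,2]$, some frame satisfies*

$$\mathbb Ec\le3\|D\|_1,\qquad \mathbb Ew^{\rho/2}\le C_0(\|D\|_\rho+\delta)^{\rho/2}.$$

*Proof.* Take $\bar y=\mathbb Ey$ and $\bar\ell=\mathbb E\ell$. Then $a(P)=\mathbb E_{P'}D$ and $b(P')=\mathbb E_PD-\mathbb ED$. This proves the first bound and, by (6), shows that $\|\langle y-\bar y,s'-\bar s\rangle\|_\rho\le4\|D\|_\rho$.

Consider the norm $M(z)=\|\langle z,s-\bar s\rangle\|_\rho+\delta\|z\|$. By John's theorem there is a matrix $B_0$ with $\|B_0z\|\le M(z)\le\sqrt d\,\|B_0z\|$. Put $\psi=\|D\|_\rho+\delta$. The $L^\rho$ norm of $\|B_0(y-\bar y)\|$ is at most $4\psi$. That of $\|B_0^{-T}(s-\bar s)\|$ is at most the sum of $M$ over the columns of $B_0^{-1}$, hence at most $d^{3/2}$.

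Take $B=B_0/\sqrt\psi$. The bounds on $\|B\|$ and $\|B^{-1}\|$ hold because $\delta\|z\|\le M(z)\le3\|z\|$ and $\delta\le\psi\le5$. $\square$

Given a frame for every element, define the *size* of $P$ as

$$\max\Big\{\sum_ic_i(P),\ \Big(m^{-1/2}\sum_iw_i(P)^\sigma\Big)^{1/\sigma}\Big\}.\tag{7}$$

## 3. New method

The method is described for a known prior on $\mathcal P$. It maintains a distribution $\pi$, which is updated by Bayes' rule after each round. Its aim is to find frames in which the true instance has smaller and smaller size. It uses two procedures, each run on all elements simultaneously.

**Probing procedure.** The inputs are a frame, a number $\tau\in[1,1/\delta]$ and a number $\theta\in(0,1)$. Use the coordinates $z=B(y-\bar y)$, and let $\Omega$ be the image of the unit ball. The procedure uses three finite families.

- The *levels* are $0$ and the numbers $\pm\frac\delta{10}(1+\theta/4)^k$, $k\ge0$, of absolute value at most $5$.
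- The *regions* are the sets
$$K=\{z\in\Omega:\ \pm z_j=\|z\|_\infty\in[r,(1+\theta/4)r]\},$$
for each coordinate $j$, each sign, and each $r=\delta^4(1+\theta/4)^k\le2\delta^{-2}$ with $k\ge0$. The map $\Pi z=z/\|z\|_\infty$ sends each region into a facet of the cube $[-1,1]^d$.
- In the hyperplane of that facet, take the sphere of radius $\sqrt d+2$ about the center of the facet. Choose a $\kappa$-net of this sphere, where $2\kappa^2=\tau^{-\gamma}$. The sphere has dimension $d-2$, so $O(\tau)$ *net points* suffice.

First query $f$ at $\bar y$. Then, for each level $\lambda$, region $K$ and net point $g$, perform a bisection on $\varrho\in[0,2\sqrt d+2]$ to precision $\kappa^2$. To test $\varrho$, apply Proposition 2.1 to $f-\bar\ell$, in the original coordinates, on the convex set

$$\{z\in K:\ \|\Pi z-g\|\le\varrho\}.$$

Accept if the set is nonempty and the reported value at the point found is at most $\lambda+\delta/10$. If the upper endpoint is rejected, skip this bisection. Otherwise let $z_g$ be the point found at the last accepted radius.

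The procedure uses $O(\tau\theta^{-2}L^{d+3})$ queries.

**Tracking procedure.** Time is divided into *stages* of $O(L^{d+11})$ rounds each. Let $\mathbb E_t$ denote expectation under $\pi$ at the start of stage $t$. For each element, put $e_t=\mathbb E_t|D|+\delta$. Also let $J=\lceil\log_2(5/\delta)\rceil+1$.

Each element groups the stages into its own *phases*, the first of which starts at stage 1. When a phase starts at stage $t_0$, the element takes the frame given by Proposition 2.3 for the current $\pi$ and $\rho=1$. We write $\hat c,\hat w$ for the quantities $c,w$ in this frame. The element probes in this frame with $\theta=L^{-4}$ and $\tau=2,4,8,\dots$ in succession. It starts a new phase at the first stage $t$ for which

$$\mathbb E_t\sqrt{\hat w}>4JC_0\sqrt{e_{t_0}},\qquad\text{or}\qquad \mathbb E_t\hat c>4JC_0e_{t_0},\qquad\text{or}\qquad e_t\le e_{t_0}/2.\tag{8}$$

The *age* of the element at stage $t$ is $t-t_0+1$, where $t_0$ starts its current phase. The stage length is chosen so that an element of age at least 2 has completed a probe whose parameter $\tau$ is at least its age.

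**Algorithm 3.1.** Let $C_1=C_1(d)$ be a large constant, $T=\lceil m^\alpha L^{C_1}\rceil$ and $\theta=L^{-C_1}$.

**Step 0.** Let $\pi$ be the prior, give every element the *main frame* $(0,0,I)$, and set $\Gamma=5m$.

**Step 1.** If $\Gamma\le e^{-3L}$, return the chosen minimizer of any instance in the support of $\pi$.

**Step 2.** Probe each element in its main frame, with parameters $T$ and $\theta$.

**Step 3.** Draw $t$ uniformly from $\{1,\dots,T\}$, and run the tracking procedure until the start of stage $t$. Give up if some element starts more than $L^3$ phases. Let $\tau_i$ be the age of element $i$ and $e_i$ its value of $e_t$.

**Step 4.** With $w_i$ computed in the main frames, put

$$R(P)=\sum_i\frac{w_i(P)^\sigma}{\tau_i},\qquad \bar R=\frac{L^8\sqrt m\,\Gamma^\sigma}{T}.$$

Call $P$ *regular* if $R(P)\le\bar R$ and $\sum_i\hat c_i(P)\le L^5\sum_ie_i$. Condition $\pi$ on regularity. Then obtain new main frames from Proposition 2.3 with $\rho=2\sigma$.

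**Step 5.** Set $\Gamma:=\Gamma/2$, condition $\pi$ on the size in the new frames being at most $\Gamma$, and go to Step 1.

The algorithm also gives up, returning a fixed point of $X$, if it must condition on an event of probability zero.

**Remark 3.1.** At Step 1, every instance in the support of $\pi$ has size at most $\Gamma$. Steps 4 and 5 may discard the true instance. Given the history and the event that this has not happened, the true instance has distribution $\pi$.

## 4. Convergence analysis

We begin with the accuracy of the probing procedure.

**Lemma 4.1.** *If $P$ and $P'$ give the same answers to a probe with parameters $\tau,\theta$, then, in the frame of that probe,*

$$D^-(P,P')\le\tau^{-\gamma}\sqrt{w(P)w(P')}+\theta\big(c(P)+c(P')\big)+\delta .\tag{9}$$

*Proof.* Put $z=B(y-\bar y)$ and $a=a(P)$. If $\|z\|_\infty<\delta^4$, then $\|y-\bar y\|=O(\delta^2)$. The query at $\bar y$ then gives $\ell'(y)\le f'(y)\le f(y)+O(\delta^2)$, which proves (9).

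Otherwise $z$ lies in a region $K$. Choose a level $\lambda$ with $a\le\lambda\le a+\theta|a|/4+\delta/10$. For each net point $g$, every tested radius $\varrho\ge\|\Pi z-g\|$ is accepted. Hence $z_g$ exists and

$$\|\Pi z_g-g\|\le\|\Pi z-g\|+\kappa^2 .\tag{10}$$

Let $\eta$ be the distance from $\Pi z$ to the convex hull of the points $\Pi z_g$. Suppose that $\eta>0$. Choose a unit vector $v$, parallel to the facet, with $\langle\Pi z-\Pi z_g,v\rangle\ge\eta$ for all $g$. The ray from $\Pi z$ in direction $v$ meets the sphere at distance at least 2. For a net point $g$ within $\kappa$ of the intersection,

$$\|g-\Pi z\|\le\langle g-\Pi z,v\rangle+\kappa^2,\qquad \|g-\Pi z_g\|\ge\langle g-\Pi z,v\rangle+\eta .$$

By (10), $\eta\le2\kappa^2=\tau^{-\gamma}$.

On $K$ the map $\Pi$ is a central projection, so it preserves convex hulls. Thus some convex combination $\hat z$ of the points $z_g$ satisfies $\|\Pi\hat z-\Pi z\|\le\tau^{-\gamma}$. With $\mu=\|z\|_\infty/\|\hat z\|_\infty$, we get

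$$|\mu-1|\le\theta/4,\qquad \|z-\mu\hat z\|\le\tau^{-\gamma}\|z\|.$$

Let $\varphi$ be $\ell'-\bar\ell$, written in the $z$ coordinates. Since $P'$ gave the same answers, $\varphi(z_g)\le\lambda+\delta/5$ for all $g$. The same bound holds at $\hat z$. Therefore

$$\begin{aligned}\varphi(z)&\le\mu\varphi(\hat z)+(1-\mu)\varphi(0)+\tau^{-\gamma}\|z\|\,\|B^{-T}(s'-\bar s)\|\\&\le a+\theta|a|+\theta|b(P')|+\delta+\tau^{-\gamma}\sqrt{w(P)w(P')}.\end{aligned}$$

As $D(P,P')=a-\varphi(z)$, this proves (9). $\square$

The next three lemmas concern one pass through Steps 2–5, with the true instance drawn from $\pi$. Since $L$ is large, $\log T\le2L$. The notation $U\lesssim V$ means $U\le L^{C}V$, where $C$ depends on $d$ but not on $C_1$.

**Lemma 4.2.** *At the end of Step 3,*

$$\big(\mathbb E_t\sqrt{\hat w_i}\big)^2\le L^3e_i,\qquad \mathbb E_t\hat c_i\le L^3e_i .\tag{11}$$

*With probability at least $1-4L^{-2}$, the algorithm reaches Step 4 with $\mathbb E_tR\le\bar R/L^2$.*

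*Proof.* None of the conditions (8) holds for the current phase, and $J=O(L)$. This gives (11).

Imagine that tracking runs for all $T$ stages. Once a phase's frame is fixed, $\mathbb E_t\sqrt{\hat w}$ and $\mathbb E_t\hat c$ are nonnegative martingales. By Proposition 2.3 and the maximal inequality, the phase ends through one of the first two conditions in (8) with conditional probability at most $1/(2J)$. Since $\delta\le e_t\le5$, it is impossible for $J$ consecutive phases all to end through the third condition.

Thus, from the start of any phase, the probability of completing $J$ more phases is at most $1/2$. The probability that some element starts more than $L^3$ phases is at most $m2^{2-L^3/J}\le L^{-2}$.

Until that happens, the reciprocals of the ages of one element sum to at most $L^3(1+\log T)\le3L^4$. The true instance satisfies $\sum_iw_i^\sigma\le\sqrt m\,\Gamma^\sigma$. Set $R=0$ if the algorithm gives up. Averaging over $t$, the expectation of $R$ at the true instance is at most

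$$3L^4\sqrt m\,\Gamma^\sigma/T=3\bar R/L^4 .$$

The ages are determined by the history, so this also bounds the expectation of $\mathbb E_tR$. Markov's inequality completes the proof. $\square$

The key estimate combines the long probe of Step 2 with the shorter, more recent probes of Step 3.

**Lemma 4.3.** *Suppose that $\mathbb E_tR\le\bar R/L^2$. Put*

$$H=T^{-\gamma}\bar R^{1/\sigma},\qquad \Delta=H+\theta\Gamma+m\delta .$$

*Then the regular instances have probability at least $1-2L^{-2}$. After conditioning on regularity, $\|Z\|_{2\sigma}\lesssim\Delta$.*

*Proof.* Write $w_i=w_i(P)$ and $w_i'=w_i(P')$, and similarly for the other quantities. By Lemma 4.1, all pairs in the support of $\pi$ satisfy

$$D_i^-\le T^{-\gamma}\sqrt{w_iw_i'}+\theta(c_i+c_i')+\delta,\tag{12}$$

and, when $\tau_i\ge2$,

$$D_i^-\le\tau_i^{-\gamma}\sqrt{\hat w_i\hat w_i'}+L^{-4}(\hat c_i+\hat c_i')+\delta .\tag{13}$$

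We first bound $\sum_ie_i$. Let $\tau_*=L^{4/\gamma}$. If $\tau_i\ge\tau_*$, then (11) and (13) give $\mathbb E_tD_i^-\le e_i/4+\delta$. For the other elements, independence and $1/2\le\sigma\le1$ give

$$\sum_{\tau_i<\tau_*}\mathbb E_t\sqrt{w_iw_i'}\le\sum_{\tau_i<\tau_*}(\mathbb E_tw_i^\sigma)^{1/\sigma}\le(\tau_*\,\mathbb E_tR)^{1/\sigma}.$$

Hence, by (5) and (12),

$$\sum_ie_i\le2\sum_i\mathbb E_tD_i^-+m\delta\le\frac12\sum_ie_i+2\tau_*^2H+4\theta\Gamma+3m\delta .$$

It follows that

$$\sum_ie_i\lesssim\Delta .\tag{14}$$

The probability of regularity follows from (11) and Markov's inequality.

Now let $P$ and $P'$ be regular. For every $\tau\ge1$,

$$T^{-\gamma}\sum_{\tau_i\le\tau}\sqrt{w_iw_i'}\le\tau^{1/\sigma}H .\tag{15}$$

The last two terms in (12), and those in (13), have sum $\lesssim\Delta$ over all elements. For (13) this uses regularity and (14). By (15), the elements with $\tau_i<\tau_*$ also contribute $\lesssim\Delta$ to $\sum_iD_i^-$.

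Divide the remaining elements into $O(L)$ classes $I_k$, according to $2^k\le\tau_i<2^{k+1}$. Let $U_k$ and $V_k$ be the sums over $I_k$ of the first terms in (12) and (13), respectively. For regular pairs,

$$\sum_iD_i^-\lesssim\Delta+\sum_k\min\{U_k,V_k\},\qquad U_k\le4\cdot2^{k/\sigma}H .$$

By (11) and (14), $\mathbb E_tV_k\lesssim2^{-k\gamma}\Delta$. Conditioning both samples on regularity at most doubles this expectation. Under the conditioned distribution, therefore,

$$\mathbb E\min\{U_k,V_k\}^{2\sigma}\lesssim(2^{k/\sigma}H)^{2\sigma-1}\,2^{-k\gamma}\Delta\le2^{k(2-1/\sigma-\gamma)}\Delta^{2\sigma}\le\Delta^{2\sigma},$$

where the last step uses (4). Minkowski's inequality and (5) finish the proof. $\square$

**Lemma 4.4.** *For a suitable $C_1$, a pass gives up or discards the true instance with probability at most $8L^{-2}$.*

*Proof.* By Lemmas 4.2 and 4.3, except with probability $6L^{-2}$, the true instance survives Step 4 and $\|Z\|_{2\sigma}\lesssim\Delta$. Since $2\sigma\ge1$, the Cauchy-Schwarz inequality gives

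$$\sum_i\|D_i\|_{2\sigma}^{\sigma}\le\sqrt m\Big(\sum_i\mathbb E|D_i|^{2\sigma}\Big)^{1/2}\le\sqrt m\,\|Z\|_{2\sigma}^{\sigma}.$$

Also $m\delta^\sigma\le\sqrt m\,(m\delta)^\sigma$. By Proposition 2.3, the new frames satisfy

$$\mathbb E\sum_iw_i^\sigma\lesssim\sqrt m\,\Delta^\sigma,\qquad \mathbb E\sum_ic_i\lesssim\Delta .$$

By Markov's inequality, the new size is $\lesssim\Delta$ except with probability $2L^{-2}$.

From (4) we have $T^{1+\gamma\sigma}\ge\sqrt m\,L^{C_1}$, so $H\le L^{16-C_1}\Gamma$. Moreover, $m\delta\le e^{-L}\Gamma$. Thus $\Delta\le3L^{16-C_1}\Gamma$. For large $C_1$, the new size is at most $\Gamma/2$. $\square$

**Theorem 4.5.** *Under Assumption A, with fixed $d\ge3$, a randomized algorithm finds an $\epsilon$-minimizer of (3) with probability at least $2/3$ in $m^\alpha L^{O(1)}$ rounds. It uses function values only.*

*Proof.* Algorithm 3.1 makes at most $7L$ passes, each of $TL^{O(1)}$ rounds. By Lemma 4.4, the true instance $P$ survives all of them with probability at least $2/3$.

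In that case $P$, and the instance $P'$ whose minimizer is returned, both have size at most $\Gamma\le(\epsilon/8m)^3$. By (6) and (7), $Z(P,P')\le4m\Gamma$. Then (5) gives $\sum_i\|y_i-y_i'\|\le\epsilon/8$. Since $x'$ is optimal for $P'$,

$$\Phi_P(x')-\Phi_P(x)\le\Phi_P(x')-\Phi_P(x)+\Phi_{P'}(x)-\Phi_{P'}(x')\le2\sum_i\|y_i-y_i'\|\le\epsilon/4 .$$

It remains to remove the prior. The queries, answers and outputs range over finite sets. Hence there are finitely many deterministic strategies with the stated number of rounds. We have shown that, for every prior on $\mathcal P$, one of them succeeds with probability at least $2/3$. By the minimax theorem for matrix games, some mixture of them succeeds with that probability on every $P\in\mathcal P$. The reductions of Section 2 complete the proof. $\square$

**Corollary 4.6.** *Let $f:\mathbb R^n\to\mathbb R$ be a sum of $m$ convex 1-Lipschitz elements, each depending on a known set of at most $d$ coordinates. A point satisfying (2) can be found with probability at least $2/3$ in $O\big(m^\alpha\log^C(8m+\lambda m^2/\epsilon)\big)$ rounds.*

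*Proof.* The minimizer in (1) lies within distance $\lambda m$ of $x$. Restrict to this ball, let $h$ be the quadratic term, and divide both $z-x$ and the objective by $\lambda m$. Then apply Theorem 4.5. $\square$

## 5. Lower bound

We use each element to store a table of bits, arranged so that a query reads only one bit. The tables hold a long chain of pointers, and every approximate minimizer determines the chain. The difficulty is that a wrong chain can gain by using different cells of the same tables as the true chain. A tree structure keeps these gains below the penalty for leaving the true chain.

### 5.1. Construction

Fix an integer $r\ge1$, and let $p$ be a prime, large in terms of $r$ and $d$. Put

$$k=d-2,\qquad j=\lceil\gamma(r+2)\rceil+2,\qquad q=p^j,\qquad Q=p^{r+2},\qquad N=2r+2+j .$$

**Lemma 5.1.** *There are a number $G=O(Q^{1/k})$, points $y(u,0),y(u,1)\in\mathbb R^d$ for $1\le u\le Q$, and nonnegative convex functions $f_b$ for $b\in\{0,1\}^Q$, with the following properties.*

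1. *The norms of the points and the Lipschitz constants are $O(G^2)$.*
2. *$f_b(0)=0$, and $f_b(y(u,b_u))=0$ for all $u$.*
3. *For each $u$, some linear minorant of $f_b$ equals $0$ at $y(u,b_u)$, equals $1$ at $y(u,1-b_u)$, and is at least $-kG^2$ at all the other points $y(\cdot,\cdot)$.*
4. *The value and a suitable subgradient of $f_b$ at any point depend on at most one bit of $b$. The index of that bit depends only on the point.*

*Proof.* Let $g=k+4$, $G=g(\lceil Q^{1/k}\rceil+1)$ and $V=\{0,\dots,G\}^k$. Choose distinct points $v(u,0)\in\{g,2g,\dots,G-g\}^k$. Obtain $v(u,1)$ by adding 1 to the first coordinate. For $v\in V$ and $y=(y_0,y_1,y_2)\in\mathbb R\times\mathbb R^k\times\mathbb R$, put

$$Y(v)=(1,v,\|v\|^2),\qquad \ell_v(y)=(1-\|v\|^2)y_0+2\langle v,y_1\rangle-y_2 .$$

Then $\ell_v(Y(v'))=1-\|v-v'\|^2$. Define

$$y(u,i)=Y(v(u,i)),\qquad V_b=V\setminus\{v(u,b_u):1\le u\le Q\},\qquad f_b=\max\Big\{0,\max_{v\in V_b}\ell_v\Big\}.$$

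Properties 1–3 follow, using the minorant $\ell_{v(u,1-b_u)}$.

For property 4, it suffices to find a maximizing $v\in V_b$. If $y_0\le0$, then $\ell_v(y)$ is convex in $v$. It is maximized at a corner of $V$, and all corners belong to $V_b$.

If $y_0>0$, we need a point of $V_b$ nearest to $z=y_1/y_0$. Let $v_0$ be a nearest point of $V$. If $v_0$ is not of the form $v(u,i)$, it is the answer. Otherwise $\|z-v_0\|\le\sqrt k/2$. One of $v(u,0),v(u,1)$ belongs to $V_b$, so the answer lies within $1+\sqrt k$ of $v_0$. All other pairs are at distance at least $k+3$ from $v_0$. Thus only $b_u$ matters. $\square$

We regard $f_b$ as a *table* with $Q$ binary *cells*. An *address* is a vector $\xi\in\mathbb F_p^N$.

**Lemma 5.2.** *There are nonempty sets $\mathcal C_\xi\subset\{0,1\}^q$, one for each address, with two properties. Words from different sets differ in more than $q/20$ places. Any $\lfloor q/20\rfloor$ coordinates of a uniform word from $\mathcal C_\xi$ are independent uniform bits.*

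*Proof.* This is the Gilbert-Varshamov argument. A Hamming ball of radius $q/20$ contains at most $2^{0.29q}$ words. We can therefore choose $q$ vectors in $\mathbb F_2^{\lceil0.3q\rceil}$ greedily, so that any $\lfloor q/20\rfloor$ of them are independent. Use them as the columns of a generator matrix. Every coset of the resulting code has the second property. Since $p^N2^{0.59q+1}<2^q$, we can greedily select $p^N$ cosets with the first property. $\square$

**Routes.** Take the complete $p$-ary tree of depth $r$, with the children of each node indexed by $\mathbb F_p$. Order its nodes in preorder, and let $\nu^+$ be the successor of $\nu$.

At a node of depth $l$, the *location* of an address is its prefix of length $l$. If a node of depth $l<r$ has address $\xi$, we require its child with index $a$ to have location

$$\Big(\xi_1,\dots,\xi_l,\ \sum_{i=l+1}^N\xi_i\,a^{i-l-1}\Big).\tag{16}$$

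A *route* assigns an address to every node, subject to (16), with address $0$ at the root.

Given two routes, call a node *shared* if its two addresses agree. Call it a *meeting* if its locations agree but its addresses differ. A *break* is a shared node whose successor exists and is not shared.

**Lemma 5.3.** *Two distinct routes have at least one break. The number of meetings is at most $rpN^r$ times the number of breaks.*

*Proof.* The root is shared, which proves the first assertion. By (16), the parent of a meeting is either shared or a meeting. At a meeting, the two polynomials in (16) are distinct. Hence at most $N-1$ of its children have equal locations. The number of meetings is therefore at most $N^r$ times the number of meetings with a shared parent.

Between such a parent and its child in preorder there is a break, possibly the parent itself. This break lies in the subtree of the parent. Each break lies in the subtrees of at most $r$ internal nodes, and each of these has $p$ children. $\square$

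**Pages.** Split an address as

$$\xi=(\xi^0,u_0,u)\in\mathbb F_p^r\times\mathbb F_q\times\mathbb F_p^{r+2}.$$

For every node $\nu$ and every $\xi^0$, provide $q^2$ tables, indexed by $\mathbb F_q^2$. Their cells are indexed by $u$. The total number of tables is

$$m_0\le2p^{2r+2j}.\tag{17}$$

The *page* $(\nu,\xi)$ consists of cell $u$ in each of the $q$ tables

$$\Big(\nu,\ \xi^0,\ a,\ u_0+\sum_{i=1}^{r+2}u_ia^i\Big),\qquad a\in\mathbb F_q .$$

Every cell belongs to exactly one page. Two distinct pages use a common table only if their nodes and locations agree. In that case they have at most $r+2$ tables in common.

**The feasible set.** A *claim* consists of a route $(\xi_\nu)$ and, for each node $\nu$, a word in $\mathcal C_{\xi_{\nu^+}}$. At the last node, use $\mathcal C_0$. The word proposes a bit for every cell of the page $(\nu,\xi_\nu)$.

A claim defines a point of $(\mathbb R^d)^{m_0}$. Its block for a table is $y(u,i)$ if it proposes bit $i$ for cell $u$ of that table, and $0$ if it does not use the table. Let $X$ be the convex hull of these points. Let $\Phi$ be the sum of the functions $f_b$, each acting on its own block.

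**The random instance.** For each tree edge, independently choose a uniformly random bijection from parent addresses to child addresses, subject to (16). Such bijections exist because the map in (16) is linear and surjective.

Composing the bijections from the root partitions all pages into $p^N$ *chains*, each with one page at every node. In each page at $\nu$, independently store a uniform word from $\mathcal C_{\xi'}$, where $\xi'$ is the address of the same chain at $\nu^+$. At the last node, use $\mathcal C_0$. The chain with root address $0$ is the *true route*.

### 5.2. Analysis

**Lemma 5.4.** *We have $\min_X\Phi=0$. If $x\in X$ and $\Phi(x)<q/80$, then the true route can be recovered from $x$ without queries.*

*Proof.* The true route, together with its stored words, is a claim of value $0$. Sum the minorants of Lemma 5.1 for the cells on the true route. This gives a linear function $\Psi\le\Phi$.

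Evaluate $\Psi$ at any claim. A shared node contributes the Hamming distance between the proposed and stored words. This is nonnegative, and exceeds $q/20$ at a break. A meeting contributes at least $-(r+2)kG^2$. Other nodes contribute zero.

Thus $\Psi\ge0$ at claims with the true route. We have $G^2=O(p^{\gamma(r+2)})=O(q/p^2)$. So, for large $p$, Lemma 5.3 shows that every other claim satisfies

$$\Psi\ge\frac q{20}-rpN^r(r+2)kG^2\ge\frac q{40}.$$

In any representation of $x$ as a convex combination of claims, the true route therefore has total weight greater than $1/2$. $\square$

**Lemma 5.5.** *An algorithm using at most $p^r/2-1$ rounds identifies the true route with probability at most $40r^2/p$.*

*Proof.* We first pass to a stronger oracle. By Lemma 5.1, a round reads at most one cell per table. Say that a page is *opened* in the round in which the number of its cells read first exceeds $q/20$.

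By Lemma 5.2, the reads of an unopened page can be simulated with independent uniform bits. When the page is opened, the simulator obtains the encoded address and samples a word consistent with the earlier bits. Hence we may assume that the algorithm learns about the bijections only by opening pages.

Add one last round, in which the algorithm opens all pages of the route it has output. There are now at most $p^r/2$ rounds. For fixed $\nu$ and $\xi^0$, at most $20q\cdot p^r/2$ of the $qQ$ pages are ever opened. The opened fraction is thus at most

$$\beta=10/p^2 .$$

The same bound holds among the pages of a node having any given prefix of length at most $r$.

Call an argument-value pair of one of the bijections a *link*. When a page at $\nu$ is opened, reveal all links of its chain along the tree path from $\nu$ to $\nu^+$. These determine the encoded address. At the last node, reveal nothing. Given the history, the bijections remain independent and uniform subject to (16) and the revealed links.

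Consider the edge into a node $\mu$ of depth $l$. Its links are revealed only by openings at two nodes: the predecessor of $\mu$, and the last leaf below $\mu$. Both lie in the subtree of the parent of $\mu$. So, among the $p^{N-l}$ addresses of $\mu$ with a given location, the number with a revealed link on this edge is at most

$$2\beta p^{N-l+1}\le p^{N-l}/2 .\tag{18}$$

Call a node *reached* once all links of the true route from the root to that node are revealed. Call it *lucky* if its true page is opened in a round at whose start it was not reached. We claim that

$$\Pr(\nu\text{ is lucky})\le2r\beta\qquad\text{for every node }\nu.\tag{19}$$

Suppose that, at the start of a round, the first unrevealed true link on the way to $\nu$ enters a node $\mu$ of depth $l$. The true location at $\mu$ is then known. Condition also on all other bijections. By (18), the true address at $\mu$ is uniform over at least $p^{N-l}/2$ possibilities.

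Thus a given page at $\nu$ is the true one with conditional probability at most $2p^{l-N}$. This probability is zero unless the page has the true prefix of length $l$. At most $\beta p^{N-l}$ pages with that prefix are ever opened. Summing over the openings and over $l\le r$ proves (19).

Call a leaf *good* if, for each of its proper ancestors, none of the last leaves below that ancestor's children is lucky. In particular, a good leaf is not lucky. By (19), a leaf fails to be good with probability at most $rp\cdot2r\beta=20r^2/p$. Except with probability $40r^2/p$, more than half of the leaves are good.

Suppose that the output is correct. Then the true page of every leaf $v$ is opened, say in round $t(v)$. We show that

$$t(v)<t(v')\quad\text{whenever }v\text{ is good and }v'\text{ is a later leaf that is not lucky}.\tag{20}$$

Use induction on $v'$. Let $\mu$ be the child, in the direction of $v'$, of the lowest common ancestor of $v$ and $v'$. The true link into $\mu$ is revealed before round $t(v')$. It can be revealed only from the last leaf below $\mu$, or from the last leaf $v''$ below the preceding sibling of $\mu$.

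Since $v$ is good, neither of these leaves is lucky. The first can therefore be opened only after the link is known. It follows that $t(v'')<t(v')$. Either $v''=v$, or the induction hypothesis applies to $v''$. This proves (20).

The true pages of good leaves are therefore opened in distinct rounds. A correct output is impossible when more than $p^r/2$ leaves are good. $\square$

**Theorem 5.6.** *Fix $d\ge3$ and $\eta>0$. For all sufficiently large $m$,*

$$N_d(m,1/m)\ge m^{\frac12-\frac1d-\eta}.$$

*This holds even when $h=0$, $X$ is a polytope, and the elements act on disjoint blocks of coordinates.*

*Proof.* As $r\to\infty$,

$$\frac r{2r+2j}\longrightarrow\frac1{2+2\gamma}=\frac12-\frac1d .$$

Fix $r$ for which this ratio exceeds $\frac12-\frac1d-\eta$. Let $p$ be the largest prime with $2p^{2r+2j}\le m$. By (17), the construction can be padded with zero elements to have exactly $m$ elements.

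For large $p$, the norms and Lipschitz constants in Lemma 5.1 are at most $q/p$. Rescaling to satisfy Assumption A divides the objective by at most $(q/p)^2$. The threshold in Lemma 5.4 becomes at least $p^2/(80q)$, which exceeds $1/m$.

By Lemmas 5.4 and 5.5, more than $p^r/2-1$ rounds are needed. Bertrand's postulate shows that $p$ is at least a constant times $m^{1/(2r+2j)}$, and the bound follows. $\square$

Theorems 4.5 and 5.6 together prove Theorem 1.1.

## 6. Concluding remarks

For problem (3), the randomized round complexity at high accuracy has exponent $1/6$ with three variables per element, and $1/4$ with four. For every fixed $d$, the exponent is below the value $1/2$ of interior-point methods. The same upper bounds apply to the Moreau-Yosida evaluations (2) for partially separable functions.

Three questions remain open. For $d\ge5$ our exponents differ; for $d=5$ they are $3/10$ and $1/3$. The method manipulates distributions on a very large finite set, so it establishes an oracle bound, and we do not know a version with polynomial arithmetic cost. Finally, the lower bound relies on a complicated known feasible set, so the unconstrained sums of Corollary 4.6 might admit smaller exponents.
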